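# Lifting the Curse of Dimensionality for Edit Distance Search with Randomly Mutated Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that radius-limited nearest neighbor search under edit distance escapes the curse of dimensionality on every database, provided that the query is a random mutation of a database string.

The database is any set of $n$ strings of length $d$ over an alphabet $\Sigma$. The query is obtained from one of them, its source, by editing each position independently with probability at most $R$. We give a search tree that occupies $O(n)$ words beyond the strings, succeeds with probability 0.99, and searches in time $n^\gamma+(d|\Sigma|)^{O(1)}$. The degree of the polynomial depends on the parameters below, but neither $\gamma$ nor the accuracy depends on $d$.

i) Fix $\Sigma$, $R$ and a known memoryless mutation channel. For every $\eta>0$ there is a $\gamma<1$ for which the answer is at most $\eta Rd$ farther from the query than the source is. Once $Rd$ exceeds a constant times $\eta^{-2}\ln n$, the answer is at most $\eta Rd$ farther than the true nearest neighbor.

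ii) For every $\gamma>0$, and any independent mutations that we can sample, the answer is at most $O(\gamma^{-2})Rd$ farther than the source. The hidden constant is absolute.

## 1. Introduction

In Euclidean and Hamming spaces, approximate nearest neighbors can be found in nearly linear space and time $n^\gamma$, with $\gamma<1$ independent of dimension [IM98, Pan06, ALRW17]. For edit distance the published picture is much worse. The best approximation factor with polynomial space and sublinear search, for unrestricted radius, is $2^{O(\sqrt{\log d\log\log d})}$ [OR07]. Constant factors require space $n^{d^{\Omega(1)}}$ [Ind04], or a search time exponential in the radius [McC21].

Our starting point is an observation of Yianilos [Yia02]. A query displaced in a random direction travels far, but each of its projections moves very little. A tree may therefore prune far more aggressively than the triangle inequality allows. For uniform data in the Euclidean cube, and a radius that is a constant fraction $R$ of the diameter, he obtained linear space and an exponent independent of dimension. He then asked for three things: distribution-independent bounds, perhaps with a $(1+\epsilon)$ approximation; methods for non-Euclidean metrics; and pruning rules learned from example queries. We supply all three for edit distance, keeping his random queries and dropping every assumption on the data.

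Write $\mathrm{ed}$ for edit distance, and let $X\subseteq\Sigma^d$ have $n$ elements, where $|\Sigma|\ge2$. A *query of rate $R\in(0,1]$ with source $x$* is a concatenation $q=Y_1\cdots Y_d$ of independent random strings with
$$\mathrm{ed}(Y_i,x_i)\le1,\qquad \Pr[Y_i\ne x_i]\le R .$$
So each letter may be deleted, replaced, or have a letter inserted beside it, and $\mathbb E\,\mathrm{ed}(q,x)\le Rd$. The search sees only $q$. One such law is fixed for each $x\in X$, and it may depend arbitrarily on $x$ and $i$. We say the laws form a *memoryless channel* if the law of $Y_i$ depends only on the letter $x_i$.

Both theorems hold for every $X$ and every source $x\in X$. Probabilities are over the construction and an independent query. Space excludes the strings themselves, and real arithmetic has unit cost.

**Theorem 1.1.** *Fix $\Sigma$, a known memoryless channel of rate $R$, and $\eta\in(0,1]$. There is an exponent*
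$$\gamma=1-\Omega\!\left(\frac{\eta^4}{\ln^3(2|\Sigma|/\eta R)}\right)$$
*and a structure of $O(n)$ words, built in polynomial time, that searches in time $n^\gamma+d^{O(1)}$. With probability at least 0.99 it returns $y\in X$ such that*

*i) $\mathrm{ed}(q,y)\le \mathrm{ed}(q,x)+\eta Rd$, and*

*ii) $\mathrm{ed}(q,y)\le\min_{z\in X}\mathrm{ed}(q,z)+\eta Rd$, provided $Rd\ge C_0\eta^{-2}\ln n$.*

*The constant $C_0$ and the constant in $\Omega(\cdot)$ are absolute. The polynomials depend on $\Sigma,R,\eta$.*

**Theorem 1.2.** *Fix $\gamma\in(0,1)$. Let $\Sigma$ and $R$ be arbitrary, and suppose that the construction is given $R$ and can sample $(Y_1,\dots,Y_d)$ for each source. There is a structure of $O(n)$ words, built in polynomial time, that searches in time $n^\gamma+(d|\Sigma|)^{O(1)}$. With probability at least 0.99 it returns $y\in X$ such that*
$$\mathrm{ed}(q,y)\le\mathrm{ed}(q,x)+cRd,\qquad c=O(\gamma^{-2}).$$
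*If $R\le\gamma^2/40000$ then $c=O(\gamma^{-1}\ln(2/\gamma))$. The constants in $c$ are absolute, and the polynomials depend only on $\gamma$.*

When the nearest neighbor's distance is a constant fraction of $Rd$, Theorem 1.1 ii) is a $(1+O(\eta))$-approximation. The space bound also lets $X$ be the set of all length-$d$ substrings of a text, however repetitive, which gives an index linear in the text. Neither theorem covers adversarial queries.

The tree tries to describe its strings by small dictionaries, one for each dyadic interval of positions. Concatenating the dictionaries of two halves squares their size, so the result must be thinned. Thinning either costs a string little accuracy, or reveals a projection that separates it from most other strings. A block with $u$ expected edits moves by about $u$, but its projections deviate from their means by only about $\sqrt u$. The relative losses therefore form a geometric series over the $\log d$ scales, and the dimension disappears. To reach arbitrarily small $\eta$ we project with a smoothed likelihood. Strings that are never separated then generate nearly the same queries.

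The bounds of [OR07, Ind04, McC21] hold for adversarial queries, but to our knowledge nothing better was known for arbitrary data and random queries. The first comes from an embedding into $\ell_1$. Such embeddings need distortion $\Omega(\log d)$ [KR09], and a recent preprint shows that the bound of [OR07] is tight up to the constant in its exponent [Ope26]. The embedding of [CGK16] gives an approximation factor proportional to the radius, and the exact index of [CGL04] has costs exponential in it.

Average-case work on edit distance generally randomizes the data as well. Examples are Myers's sublinear search in random text [Mye94], and the algorithms of [AK12, GS20] for comparing two smoothed or random strings. See [AAKK14] for semi-random Euclidean search, and [Cla97, KPW26] for structures trained on sample queries.

Several of our ingredients have earlier sources. The alternative between a good split and a dense cluster underlies [Ind01, AR15]. Naming blocks by repeated doubling goes back to [KMR72], and probing the buckets that are plausible for a noisy query to [Pan06]. Proposition 3.2 uses the entropy argument behind Shearer's inequality [CGFS86]. Our likelihood projector is a variant of stochastic edit distance [RY98], and we pass from entropy to distance by the method of [Mar86, BG99].

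Section 2 gives the construction and search algorithms, and Section 3 analyzes them for a general family of projectors. Section 4 chooses the projectors and proves the theorems. Section 5 lists open questions.

## 2. Algorithms

If $n<(d|\Sigma|)^C$ we search exhaustively. Here $C$ is a large constant depending on the fixed parameters of the theorem. Otherwise we say that *$n$ is large*. We may then assume that $\ln n/\ln(2|\Sigma|)$ exceeds any given constant, and that any given polynomial in $d,|\Sigma|,\ln n$ is below any given positive power of $n$.

We may also assume that $d$ is a power of two. To arrange this, pad all strings and queries with the same number of copies of a new letter that never mutates. Distances are unchanged and $Rd$ at most doubles. Put $r=Rd$.

An *interval* is a dyadic subinterval $I$ of $\{1,\dots,d\}$. We write $x_I$ for the corresponding substring of $x$, and $q_I$ for the concatenation of the $Y_i$ with $i\in I$.

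The tree has one free parameter $\rho\in(0,1)$. Set
$$B=n^{\rho/8},\qquad M=B^{\min\{1,\,3(1-\rho)\}},\qquad \mu=\frac{\rho^2}{10^4},\qquad u_0=\frac{\mu\rho\ln B}{20\sigma},$$
where $\sigma=1$ if $R\le\mu$ and $\sigma=\ln(2|\Sigma|)$ otherwise. Let $\ell$ be the largest power of two with $\ell\le d$ and $R\ell\le u_0$. Intervals of length at most $\ell$ are *short* and the others are *long*. A long interval satisfies $R|I|>u_0$.

When $\ell<d$ we need a *projector* $\pi_w$ for each $w\in\Sigma^I$ with $|I|\ge\ell$. This is a real function on strings, computable in polynomial time. For some constant $L\ge1$ we require:

- **(P1)** $|\pi_w(s)-\pi_w(s')|\le L\,\mathrm{ed}(s,s')$.
- **(P2)** $\pi_{ww'}(ss')\le\pi_w(s)+\pi_{w'}(s')$ whenever $w,w'$ belong to the two halves of a long interval.

The simplest example is $\pi_w(s)=\mathrm{ed}(s,w)$. Define
$$f_I(x,w)=\mathbb E\,\pi_w(q_I),\qquad\text{where $q$ has source $x$.}$$

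### 2.1. Construction

First draw $O(L^2d^2(d\ln|\Sigma|+\ln n))$ sample queries from each source. We use them to estimate $f_I(x,w)$, and $\mathbb E\,\mathrm{ed}(q,z)$ for $z\in X$, as these are needed. There are at most $2dn|\Sigma|^d+n^2$ such quantities, and each is the mean of a variable with range at most $2Ld$. By Hoeffding's inequality, all estimates are accurate to within 1 with probability 0.999. We assume from now on that they are, and write $\hat f$ for the estimate of $f$.

For each source $x$ we store a *companion* $x^*$. This is the $z\in X$ with the smallest estimate of $\mathbb E\,\mathrm{ed}(q,z)$.

The root receives $X$. A node that receives a set of $a\le B^3$ strings is a leaf. At any other node, all $a$ strings start out *live*, and the intervals are processed in order of increasing length by a sequence of *stages*. A stage may *file* live strings in children of the node, after which they are no longer live. The children are built recursively.

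**Short stages.** If $R\le\mu$, each short interval $I$ with $|I|\ge2$ has one stage. Call a value $v$ *rare* if the number of live strings with $x_I=v$ lies between 1 and $a/B$. Each rare value gets a child, in which these strings are filed. The set $V$ of rare values is stored in the order given by Proposition 3.2.

Afterward the live strings take at most $B$ values on $I$. Since $|\Sigma|\le B$, induction gives $|V|\le B^2$.

If $R>\mu$ there are no short stages. In that case $\ell\le u_0/\mu$, so $|\Sigma|^\ell\le B$.

In both cases the *label* of a live string $x$ for an interval $I$ of length $\ell$ is $x_I$. At most $B$ labels are in use for each such interval.

**Long stages.** For a long interval $I$, the initial label $w(x)$ of a live string is the concatenation of its labels for the two halves. At most $N$ labels are in use, where $N=B^2$ if $|I|=2\ell$ and $N=M^2$ otherwise. Put $u=R|I|$. While $N>M$, set
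$$N'=\max\{M,\ 5N^{1-\rho}\ln n\},\qquad g=2+L\min\{4\sqrt{u\ln N'}+4\ln N',\ 6u\},$$
and perform the following stage.

1. Divide the live strings into at most $2N$ *buckets*. Each holds at most $\lceil a/N\rceil$ strings, all with the same label. Store the labels of the buckets.
2. Call a bucket with label $w$ *close to $x$* if $\hat f_I(x,w)\le\hat f_I(x,w(x))+g$.
3. If at most $N^\rho/2$ buckets are close to $x$, file $x$ in a child attached to its own bucket.
4. Choose at most $N'$ buckets so that each string still live has a chosen bucket close to it. Give the string that bucket's label, and replace $N$ by $N'$.

Step 4 is done greedily. Some bucket is always close to a fraction $N^{\rho-1}/4$ of the strings not yet served, so $4N^{1-\rho}\ln n+1\le N'$ choices suffice.

If $\rho\le2/3$ then $M=B$, and each stage but the last divides $N$ by at least $B^{\rho/2}$. If $\rho>2/3$, the first stage already has $N'=M$. So an interval has at most $\lceil2/\rho\rceil$ stages, and only one when $\rho>2/3$.

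**Clusters.** The strings that survive every stage are grouped by their label for $\{1,\dots,d\}$. This gives at most $B$ *clusters*, and the node stores one member of each. Every string of $X$ ends in exactly one leaf or cluster.

### 2.2. Search

To *examine* $y\in X$ is to compute the distances from $q$ to $y$ and to $y^*$. The search returns the nearest string it has seen.

At a leaf it examines every string. At an interior node it examines the stored member of each cluster. Then, for every stage and every substring $s$ of $q$, including the empty one, it selects some children and searches them recursively. All other children are pruned.

At a long stage it ranks the buckets by $\pi_w(s)$, where $w$ is the bucket's label. It selects the children of the $\lfloor N^\rho\rfloor$ buckets with the smallest values.

At a short stage, cut $I$ into the least number $m$ of consecutive *pieces* of length at most $\lfloor\mu/R\rfloor$, and put $m_0=\lfloor\rho\ln B/6\rfloor$. A *guess* is a set $J$ of pieces together with integers $e_1,\dots,e_m$ that vanish outside $J$ and satisfy $\sum|e_j|\le m_0$. The guess cuts $s$ into pieces, the $j$th being longer by $e_j$ than the $j$th piece of $I$. It is discarded if this is impossible. For each remaining guess, select the last $\lfloor B^{\rho/2}\rfloor$ members of $V$ that agree with $s$ on all pieces outside $J$, or all such members if there are fewer.

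## 3. Analysis

We begin with the counterpart of the variance calculation in [Yia02].

**Proposition 3.1.** *Let $|F(s)-F(s')|\le\lambda\,\mathrm{ed}(s,s')$ for all strings $s,s'$. Put $u=R|I|$ and $Z=F(q_I)$. Then*

*i) $\mathbb E\,e^{\alpha(Z-\mathbb EZ)/\lambda}\le e^{\alpha^2u}$ for $|\alpha|\le1$, and*

*ii) $\Pr[Z-\mathbb EZ\ge2\lambda(\sqrt{ut}+t)]\le e^{-t}$ for $t>0$.*

*Proof.* Reveal the $Y_i$ in order. Given the earlier ones, let $h(y)$ be the conditional mean of $Z/\lambda$ when $Y_i=y$. The variable $W=h(Y_i)-h(x_i)$ has $|W|\le1$ and is nonzero with probability at most $R$. The martingale increment is $W-\mathbb EW$, and
$$\ln\mathbb E\,e^{\alpha(W-\mathbb EW)}\le\mathbb E[e^{\alpha W}-1-\alpha W]\le\alpha^2R .$$
Multiplying over $i\in I$ gives i). Markov's inequality with $\alpha=\min\{1,\sqrt{t/u}\}$ gives ii). □

On short intervals the deviations are not small compared with $u$. The short stages avoid this difficulty by recovering blocks exactly.

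**Proposition 3.2.** *At a short stage the search selects at most $B^\rho$ children for each $s$. The set $V$ can be ordered so that, for each source $x$ filed at this stage, the substring $s=q_I$ selects the child of $x$ with probability at least $1-5\mu/\rho$.*

*Proof.* We have $m\le2u_0/\mu+1\le m_0$. There are at most $2^m$ sets $J$ and at most $2^m\binom{m+m_0}{m}$ vectors $e$. So there are at most $16^{m_0}\le B^{\rho/2}$ guesses, which proves the first claim.

Let $J$ contain each piece independently with probability $\mu$. For $v\in U\subseteq V$, let $\nu(U,v,J)$ count the members of $U$ that agree with $v$ outside $J$. Take $W=(W_1,\dots,W_m)$ uniform on $U$, written in pieces, and let $H$ denote entropy in nats. For fixed $J$ the chain rule gives
$$\frac1{|U|}\sum_{v\in U}\ln\nu(U,v,J)=H(W_J\mid W_{J^c})\le\sum_{j\in J}H(W_j\mid W_1,\dots,W_{j-1}).$$
The mean of the right side over $J$ is $\mu\ln|U|$. Hence some $v\in U$ has $\mathbb E_J\ln\nu(U,v,J)\le2\mu\ln B$. Starting from $U=V$, put such a $v$ next in the order, remove it from $U$, and repeat.

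Now let $U$ consist of $x_I$ and its successors. Each piece contains a mutation with probability at most $\mu$, independently of the others. So we can couple $J$ with the query in such a way that $J$ contains every mutated piece.

By Markov's inequality, $\nu(U,x_I,J)\le B^{\rho/2}$ except with probability $4\mu/\rho$. Also, $I$ contains at most $m_0$ mutations except with probability $u_0/m_0\le\mu$. When both events hold, $J$ and the true changes in length form a guess, and this guess selects $x_I$. □

**Proposition 3.3.** *If the source $x$ is filed at a long stage, then $s=q_I$ selects its child except with probability at most $\max\{1/\ln n,\ e^{-u_0/3}\}$.*

*Proof.* At most $N^\rho/2$ buckets are close to $x$. Call any other bucket *misleading* if its label $w$ satisfies
$$Z_w:=\pi_w(q_I)-\pi_{w(x)}(q_I)\le0 .$$
It suffices that at most $N^\rho/2$ buckets be misleading. For a bucket that is not close, $\mathbb EZ_w>g-2$. By (P1), $Z_w$ is a $2L$-Lipschitz function of $q_I$.

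Suppose the minimum defining $g$ is attained by its first term. Proposition 3.1, applied to $-Z_w$ with $t=\ln N'$, shows that each such bucket is misleading with probability at most $1/N'$. By Markov's inequality the failure probability is at most $4N^{1-\rho}/N'\le1/\ln n$.

Otherwise $g-2=6Lu$. By the Chernoff bound, $I$ contains at most $2u$ mutations except with probability $e^{-u/3}$, and $u>u_0$. In that event $Z_w$ is within $4Lu$ of its value on the unmutated block $x_I$. Its mean is within $2Lu$ of the same value. So $Z_w>0$ for every bucket that is not close. □

We can now bound the cost of the whole tree.

**Proposition 3.4.** *The tree occupies $O(n)$ words and is built in polynomial time. Every search with $|q|\le2d$ takes time at most $n^{\rho+\rho(1-\rho)/2}$. For each source $x$, with probability at least 0.995 the search examines $x$ or the stored member of the cluster of $x$.*

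*Proof.* Assign the value $N=B$ to short stages. Then every stage has $M\le N\le B^2$, has children of size at most $2a/N$, and selects at most $N^\rho$ of them for each $s$. In particular the height of the tree is at most the constant $2\ln n/\ln M$.

An interior node has $O(d/\rho)$ stages, each with at most $2B^2$ labels. Since $n$ is large, the node occupies at most $B^{5/2}$ words, while it receives more than $B^3$ strings. Nodes of equal depth receive disjoint sets, so all interior nodes together occupy at most $n$ words. The leaves and companions take $O(n)$ more. Every construction step is polynomial, including the ordering of $V$, since $2^m\le B$.

Let $Q$, a polynomial in $d$, bound the number of pairs of a stage and a substring. Let $t_0=O(d^2)$ be the cost of examining a string. Apart from recursion, an interior node costs $B^{5/2}$ times a polynomial in $d,|\Sigma|,\ln n$, which is at most $B^3t_0$. We claim that a subtree of height $h$ on $a$ strings costs at most
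$$(2Q+1)^h\,a^\rho B^{3(1-\rho)}\,t_0 .$$
For a leaf this holds because $a\le B^3$. At an interior node the local work is at most $a^\rho B^{3(1-\rho)}t_0$, because $a>B^3$. The sizes of the selected children, each raised to the power $\rho$, sum to at most $2Qa^\rho$, since $N^\rho(2a/N)^\rho\le2a^\rho$. The claim follows by induction.

At the root the bound is $n^{\rho+3\rho(1-\rho)/8}$ times a polynomial in $d$. This gives the stated time.

Finally, the path of $x$ in the tree is independent of the query. Along it $x$ is filed by at most $8/\rho$ short stages, since each divides the size by at least $B$. By Proposition 3.2 these fail with total probability at most $40\mu/\rho^2=0.004$. There are boundedly many long stages on the path. By Proposition 3.3 they fail with total probability at most 0.001, as $n$ is large. □

It remains to say what the members of a cluster have in common. If $\ell=d$, each cluster is a single string. Otherwise we have the following bound, in which $d$ enters only through $r$.

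**Proposition 3.5.** *Let $\ell<d$. Suppose each long interval has at most $k$ stages, all with $\ln N'\le t$. If $x$ lies in a cluster with label $w$, then*
$$\mathbb E\,\pi_w(q)\le\sum_{|I|=\ell}f_I(x,x_I)+G,$$
*where, with $u_j=2^jR\ell>2^{j-1}u_0$,*
$$G=kr\sum_{j\ge1}\frac{4+L\min\{4\sqrt{u_jt}+4t,\ 6u_j\}}{u_j}.$$

*Proof.* By (P2), the value of $f$ at the initial label of a long interval is at most the sum of its values at the final labels of the two halves. Each relabeling raises it by at most $g+2$. There are $r/u_j$ intervals of length $2^j\ell$. Sum over all long intervals. □

## 4. Two Projectors

### 4.1. Distance to a vantage string

*Proof of Theorem 1.2.* Put $\rho=\gamma/2$, so that $\mu=\gamma^2/40000$. If $R>\mu$, any answer will do, because $\mathrm{ed}(q,y)\le2d=O(\gamma^{-2})r$.

Otherwise take $\pi_w(s)=\mathrm{ed}(s,w)$, with $L=1$. Proposition 3.4 gives the space and time bounds. If the search examines $x$ itself we are done, so consider a cluster with $\ell<d$.

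Apply Proposition 3.5 with $k=\lceil2/\rho\rceil$ and $t=2\ln B$. Here $u_0=\Theta(\rho^3t)$. So $O(\ln(2/\rho))$ terms of the series have $u_j\le t$, and each is $O(1)$. The remaining terms decay geometrically and sum to $O(1)$. Hence
$$G=O(\gamma^{-1}\ln(2/\gamma))\,r .$$

Since $f_I(x,x_I)\le R\ell$, a member $x$ of a cluster with label $w$ satisfies
$$\mathrm{ed}(x,w)\le\mathbb E\,\mathrm{ed}(x,q)+\mathbb E\,\mathrm{ed}(q,w)\le2r+G .$$
The stored member is therefore within $4r+2G$ of $x$, and the triangle inequality finishes the proof. □

### 4.2. A smoothed likelihood

The argument above loses a multiple of $r$ even when $G$ is tiny, because it passes through the label $w$. We now use a projector for which a good label determines the whole law of the query, up to a small error.

Fix a memoryless channel, and let $P_v$ be the law of its output on a string $v$. Put
$$\theta=(\eta/56)^2,\qquad L=2\ln\frac{8|\Sigma|}{\theta R},\qquad \rho=1-\frac{c_1\theta^2}{L^3},$$
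where $c_1$ is a small absolute constant. Let $b$ be the least power of two with
$$1+\ln(1+2Rb)\le\theta Rb .$$
Call the intervals of length $b$ *cells*. Since $b$ is a constant and $n$ is large, $b$ divides $\ell$ whenever $\ell<d$. For $w=v_1\cdots v_p$, written in cells, define
$$\pi_w(s)=\min_{z_1,\dots,z_p}\Big[\sum_{j=1}^p\ln\frac1{P_{v_j}(z_j)}+L\,\mathrm{ed}(s,z_1\cdots z_p)\Big].$$

Properties (P1) and (P2) follow from the triangle inequality and the subadditivity of edit distance under concatenation. Moreover $\mathrm{ed}(s,z_1\cdots z_p)$ is the minimum of $\sum_j\mathrm{ed}(s_j,z_j)$ over the ways to cut $s$ into $p$ parts. Each $P_{v_j}$ has support of constant size, so dynamic programming computes $\pi_w$ in polynomial time.

**Proposition 4.1.** *Let $\ell<d$, and let $x$ lie in a cluster with label $w$. Then every function $\phi$ that is 1-Lipschitz for edit distance satisfies*
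$$\big|\mathbb E_{P_x}\phi-\mathbb E_{P_w}\phi\big|\le7\sqrt\theta\,r .$$

*Proof.* We use two standard consequences of the nonnegativity of relative entropy $D$:
$$H(W)\le\mathbb E\,\psi(W)+\ln\sum_ve^{-\psi(v)},\tag{1}$$
$$\mathbb E_{P'}\psi\le D(P'\|P)+\ln\mathbb E_Pe^{\psi}.\tag{2}$$

*Step 1: the label is nearly as good as the source.* Since $\rho>2/3$, Proposition 3.5 applies with $k=1$ and $t=\ln M$. As $\sigma\le L$ and $\mu\rho$ is bounded below by an absolute constant,
$$\frac{t}{u_0}=\frac{60\sigma(1-\rho)}{\mu\rho}=O\!\left(\frac{c_1\theta^2}{L^2}\right).$$
Summing the geometric series gives
$$G=O\!\left(\frac1{u_0}+L\sqrt{\frac t{u_0}}+\frac{Lt}{u_0}\right)r\le\theta r,$$
for $c_1$ small and $n$ large.

Let $q$ have source $x$, and let $q_1,\dots,q_p$ be the outputs of the cells, where $p=d/b$. Taking $z_j=q_j$ in the definition of the projectors, and using independence,
$$\sum_{|I|=\ell}f_I(x,x_I)\le\sum_jH(q_j)=H(q_1,\dots,q_p)\le H(q)+\sum_jH(|q_j|).$$
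The integer $|q_j|-b$ has mean absolute value at most $Rb$. Applying (1) with $\psi(v)=|v|/(Rb)$ gives
$$H(|q_j|)\le1+\ln(1+2Rb)\le\theta Rb .$$
Therefore
$$\mathbb E\,\pi_w(q)\le H(q)+2\theta r.\tag{3}$$

*Step 2: the query is near a string whose law has small relative entropy.* Let $\mathbf z=(z_1,\dots,z_p)$ be a minimizer in $\pi_w(q)$, chosen as a function of $q$, and let $z$ be its concatenation. Put $\Delta=\mathbb E\,\mathrm{ed}(q,z)$. Let $D$ be the relative entropy of the law of $\mathbf z$ with respect to $P_{v_1}\times\dots\times P_{v_p}$. By definition,
$$\mathbb E\,\pi_w(q)=H(\mathbf z)+D+L\Delta.\tag{4}$$

Put $\tau=|\Sigma|e^{-L/2}=\theta R/8$. An edit script for $z$ keeps each letter or changes it in one of $|\Sigma|$ ways, counting deletion. It also inserts a string, possibly empty, in each gap. Since $|z|\le2d$,
$$\sum_se^{-(L/2)\,\mathrm{ed}(s,z)}\le(1+\tau)^{2d}(1-\tau)^{-(2d+1)}\le e^{8d\tau}=e^{\theta r}.$$
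So (1), applied conditionally on $\mathbf z$, gives
$$H(q)\le H(\mathbf z)+H(q\mid\mathbf z)\le H(\mathbf z)+\tfrac L2\Delta+\theta r .$$
Combining this with (3) and (4), we obtain $D+\frac L2\Delta\le3\theta r$. In particular both $D$ and $\Delta$ are at most $3\theta r$.

*Step 3: from entropy to distance.* Under the product law, the concatenation $z$ is a query of rate $R$ with source $w$. By (2) and Proposition 3.1 i), with $\alpha=\sqrt\theta$,
$$\sqrt\theta\,\big(\mathbb E\,\phi(z)-\mathbb E_{P_w}\phi\big)\le D+\theta r\le4\theta r .$$
Also $|\mathbb E\,\phi(q)-\mathbb E\,\phi(z)|\le\Delta\le3\sqrt\theta\,r$. Add these bounds, and repeat the argument for $-\phi$. □

*Proof of Theorem 1.1.* Proposition 3.4 gives the space bound, and gives the time bound with
$$1-\gamma=(1-\rho)(1-\rho/2)\ge\frac{c_1\theta^2}{2L^3}.$$

Let $y_0$ be the stored member of the cluster of $x$, or $x$ itself if $x$ ends in a leaf. This string depends on the tree but not on the query. With probability at least 0.995 the search examines it, and so sees both $y_0$ and $y_0^*$.

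By Proposition 4.1, or trivially if $y_0=x$, the means of any 1-Lipschitz function under $P_x$ and $P_{y_0}$ differ by at most $14\sqrt\theta\,r=\eta r/4$. Apply this to $\mathrm{ed}(\cdot,y_0^*)$ and to $\mathrm{ed}(\cdot,z)$. By the choice of the companion, every $z\in X$ satisfies
$$\mathbb E\big[\mathrm{ed}(q,y_0^*)-\mathrm{ed}(q,z)\big]\le2+\eta r/2 .$$
The quantity in brackets is a 2-Lipschitz function of $q$. By Proposition 3.1, except with probability $e^{-t}$,
$$\mathrm{ed}(q,y_0^*)\le\mathrm{ed}(q,z)+\eta r/2+2+4(\sqrt{rt}+t).\tag{5}$$

For part i) there is nothing to prove if $y_0=x$. Otherwise $\ell<d$, so $r>u_0$ exceeds any given constant. Then (5) with $z=x$ and $t=7$ gives the claim.

For part ii), apply (5) to all $z\in X$ with $t=\ln n+7$. If $r\ge C_0\eta^{-2}\ln n$ and $C_0$ is large enough, then $2+4(\sqrt{rt}+t)\le\eta r/2$.

Including the estimates of Section 2.1, the total failure probability is at most $0.001+0.005+2e^{-7}<0.01$. □

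## 5. Concluding Remarks

Aggressive pruning does not need random data, coordinates, or Euclidean geometry. For edit distance, independent mutations in the query are enough to make both the exponent and the accuracy independent of dimension.

Our results are asymptotic. The additive polynomial has high degree, the constants are far from practical, and we report no experiments. Several questions remain.

- The dependence on $\eta$ in Theorem 1.1 is unlikely to be optimal. Can the exponent also be made independent of $R$ and $\Sigma$, as in Theorem 1.2?
- Does Theorem 1.1 ii) hold when $Rd$ is below $C_0\eta^{-2}\ln n$?
- Biological mutations include long insertions and deletions and are not independent. How much dependence can the tree tolerate?
- The long stages use only (P1) and (P2). Which other alignment distances have suitable projectors, together with a substitute for the short stages?

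## References

[AAKK14] A. Abdullah, A. Andoni, R. Kannan, and R. Krauthgamer, *Spectral approaches to nearest neighbor search*, Proc. FOCS, 2014.

[AK12] A. Andoni and R. Krauthgamer, *The smoothed complexity of edit distance*, ACM Trans. Algorithms 8 (2012).

[ALRW17] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten, *Optimal hashing-based time-space trade-offs for approximate near neighbors*, Proc. SODA, 2017.

[AR15] A. Andoni and I. Razenshteyn, *Optimal data-dependent hashing for approximate near neighbors*, Proc. STOC, 2015.

[BG99] S. Bobkov and F. Götze, *Exponential integrability and transportation cost related to logarithmic Sobolev inequalities*, J. Funct. Anal. 163 (1999).

[CGFS86] F. Chung, R. Graham, P. Frankl, and J. Shearer, *Some intersection theorems for ordered sets and graphs*, J. Combin. Theory Ser. A 43 (1986).

[CGK16] D. Chakraborty, E. Goldenberg, and M. Koucký, *Streaming algorithms for embedding and computing edit distance in the low distance regime*, Proc. STOC, 2016.

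[CGL04] R. Cole, L.-A. Gottlieb, and M. Lewenstein, *Dictionary matching and indexing with errors and don't cares*, Proc. STOC, 2004.

[Cla97] K. Clarkson, *Nearest neighbor queries in metric spaces*, Proc. STOC, 1997.

[GS20] A. Ganesh and A. Sy, *Near-linear time edit distance for indel channels*, arXiv:2007.03040, 2020.

[IM98] P. Indyk and R. Motwani, *Approximate nearest neighbors: Towards removing the curse of dimensionality*, Proc. STOC, 1998.

[Ind01] P. Indyk, *On approximate nearest neighbors under $\ell_\infty$ norm*, J. Comput. System Sci. 63 (2001).

[Ind04] P. Indyk, *Approximate nearest neighbor under edit distance via product metrics*, Proc. SODA, 2004.

[KMR72] R. Karp, R. Miller, and A. Rosenberg, *Rapid identification of repeated patterns in strings, trees and arrays*, Proc. STOC, 1972.

[KPW26] S. Khanna, A. Padaki, and E. Waingarten, *Learning partition trees for nearest neighbor search*, arXiv:2607.09909, 2026.

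[KR09] R. Krauthgamer and Y. Rabani, *Improved lower bounds for embeddings into $L_1$*, SIAM J. Comput. 38 (2009).

[Mar86] K. Marton, *A simple proof of the blowing-up lemma*, IEEE Trans. Inform. Theory 32 (1986).

[McC21] S. McCauley, *Approximate similarity search under edit distance using locality-sensitive hashing*, Proc. ICDT, 2021; arXiv:1907.01600.

[Mye94] E. Myers, *A sublinear algorithm for approximate keyword searching*, Algorithmica 12 (1994).

[Ope26] OpenAI, *Edit distance in $\ell_1$: Matching bounds up to constants in the exponent*, preprint, github.com/openai/math, 2026.

[OR07] R. Ostrovsky and Y. Rabani, *Low distortion embeddings for edit distance*, J. ACM 54 (2007).

[Pan06] R. Panigrahy, *Entropy based nearest neighbor search in high dimensions*, Proc. SODA, 2006.

[RY98] E. Ristad and P. Yianilos, *Learning string-edit distance*, IEEE Trans. Pattern Anal. Mach. Intell. 20 (1998).

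[Yia02] P. Yianilos, *Locally lifting the curse of dimensionality for nearest neighbor search*, DIMACS Series in Discrete Mathematics and Theoretical Computer Science, American Mathematical Society, 2002.
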